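# WORST-NETWORK PRIVACY AMPLIFICATION FOR DECENTRALIZED FIXED-POINT ITERATION: THE EXPONENT 2/5 AND TWO STEP-SIZE THRESHOLDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A curious agent in a network sees only nearby messages, so the noise of other agents helps to hide a record. We determine how much of this protection is guaranteed for the decentralized Krasnosel'skiĭ–Mann iteration with Gaussian noise and arbitrary nonexpansive local operators. We consider $M$ agents, a lazy symmetric mixing matrix with edge weights bounded below, a constant step size $\alpha\le1/2$, and a bounded number of observed agents. The *leakage* of an agent is the worst-case ratio between its squared Gaussian privacy parameter against this observer and the one given by local privacy. On the worst network, the mean leakage equals
$$\Lambda(M,\alpha)=\min\Big\{M^{-2/5},\ \max\{M^{-1},\ \alpha^{4/11}M^{-3/11}\}\Big\}$$
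up to logarithmic factors. For fixed $\alpha$ it is $\Theta(M^{-2/5})$. The lower bounds hold for every agent of an explicit tree of maximum degree three, already with scalar convex quadratic losses.

## 1 INTRODUCTION

Decentralized learning replaces a server by repeated averaging between neighbours. Many such methods are fixed-point iterations in which each agent also applies a nonexpansive operator built from its data. Anonymous (n.d.), our source paper, uses this description to treat gradient, proximal and splitting methods as one decentralized Krasnosel'skiĭ–Mann (D-KM) iteration, and adds noise to the iterates to obtain differential privacy (DP). In that analysis the network is only a cost. The sensitivity bound deteriorates with the spectral gap, and the global guarantee (its Theorem 5) composes the guarantees of all $M$ agents. We ask how far this passage from local to global privacy can be improved.

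If every message is public, local DP cannot be improved. The possible gain comes from the limited view of a participant, formalized as network DP by Cyffers & Bellet (2022). Cyffers et al. (2022) introduced its pairwise version and the mean privacy loss, and bounded the latter for gossip in terms of degree and spectral gap. Bellet et al. (2026) and Koskela & Kulkarni (2025) give sharp accountants that treat the protocol as a linear Gaussian mechanism. Koskela & Kulkarni also give a condition under which the loss falls by the trusted-curator factor $1/M$, and they note that gradients evaluated at unobserved states are not necessarily covered. Nonexpansiveness yields amplification by iteration (Feldman et al., 2018; Altschuler & Talwar, 2022), which Cyffers et al. (2023) use for private fixed-point methods. None of these works determines what is guaranteed on every network when the operators act on hidden states.

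This paper answers that question for Gaussian noise, lazy networks with edge weights bounded below, constant steps $\alpha\le1/2$ and a bounded observed set. Its contributions are as follows.

1. We prove that the mean leakage is $O(M^{-2/5})$ on every such network, whatever its spectral gap.
2. We prove a stronger bound for small steps, which reaches the trusted-curator level, up to logarithms, at $\alpha=M^{-2}$.
3. We construct trees that match the first bound up to a constant for fixed $\alpha$, and match the smaller of the two up to logarithms for every $\alpha$.

Section 2 sets up the problem. Section 3 states the upper bounds and Section 4 the lower bounds. Section 5 relates them to bounded residuals and truncated noise, and Section 6 concludes. The appendix proves the four theorems.

## 2 PROBLEM STATEMENT

**Problem setting:** The agents form a set $\mathcal V$ of size $M\ge2$ and communicate through a mixing matrix $\mathbf W=[w_{ml}]$.

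**Assumption 1** *$\mathbf W$ is symmetric and stochastic, and its graph is connected. It is lazy, meaning that $w_{mm}\ge1/2$, and every nonzero off-diagonal entry is at least a fixed $w>0$.*

Degrees are then at most $1/(2w)$. The letters $c,C$ denote positive constants that depend only on $w$ and may change between occurrences.

**Definition 1 (Noisy D-KM)** *Let $0<\alpha\le1/2$, and let $T_{m,k}:\mathbb R^p\to\mathbb R^p$ be nonexpansive. Starting from zero, agent $m$ computes and broadcasts*
$$x^{k+1}(m)=\sum_l w_{ml}x^k(l)+\alpha\big(T_{m,k}(x^k(m))-x^k(m)\big)+\sigma z^k(m),\qquad 0\le k<K,$$
*where the $z^k(m)$ are independent standard Gaussian vectors.*

This is Algorithm 1 of the source paper with Gaussian noise and a constant step. Randomly sampled records are covered by conditioning on the sampled indices.

**Privacy concern:** Two families of operators are *$s$-adjacent* if they agree at all agents other than $s$ and
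$$\alpha\|T_{s,k}(x)-T'_{s,k}(x)\|\le\Delta\quad\text{for all }x,k.$$
The observer sees all iterates of a nonempty set $O\subseteq\mathcal V$. For a single curious agent, $O$ consists of that agent and its neighbours. Its own noise is then determined by its view and its data.

**Definition 2 (Gaussian DP, Dong et al. (2022))** *A view is $\mu$-GDP if testing between its laws under adjacent inputs is at least as hard as testing $N(0,1)$ against $N(\mu,1)$.*

Local accounting gives $\mu=\Delta\sqrt K/\sigma$. We measure the improvement on this value.

**Definition 3 (Leakage)** *The leakage $\rho(s,O)$ is the infimum of all $\rho$ such that the view of $O$ is $(\sqrt{\rho K}\,\Delta/\sigma)$-GDP for all $K,p,\Delta,\sigma$ and all $s$-adjacent families. The mean leakage is $\bar\rho(O)=M^{-1}\sum_s\rho(s,O)$.*

We have $1/M\le\rho(s,O)\le1$, with $\rho(s,O)=1$ for $s\in O$ (Lemmas 4 and 5). The value $1/M$ is that of a trusted curator who releases only the sum of the noisy updates. One may read $1/\rho$ as the number of agents whose noise hides the record.

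## 3 AMPLIFICATION OF D-KM OVER ARBITRARY NETWORKS

A mean is not a guarantee for an individual, so both theorems first bound the number of exposed agents.

**Theorem 1 (Arbitrary step)** *Under Assumption 1, let $0<\alpha\le1/2$ and $1\le R\le M$. At most $C|O|R^{5/2}$ agents have $\rho(s,O)>C/R$. Consequently,*
$$\bar\rho(O)\le C\,(|O|/M)^{2/5}.$$

The exponent has a short explanation. A change in the data at $s$ spreads no faster than the random walk of $\mathbf W$ started at $s$. After order $R^2$ steps, that walk is spread over at least $R$ agents, whose noise can absorb the change. The exception is a starting point from which the walk reaches $O$ in that time with probability above $R^{-1/2}$. There are $O(|O|R^{5/2})$ such points.

**Theorem 2 (Small step)** *Under Assumption 1, let $0<\alpha\le1/2$ and $1\le R\le M$. At most $C|O|(R+\alpha^{4/3}R^{11/3})\log M$ agents have $\rho(s,O)>C/R$. Consequently,*
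$$\bar\rho(O)\le C\,\frac{|O|\log^2M}{M}+C\,\alpha^{4/11}\Big(\frac{|O|\log M}{M}\Big)^{3/11}.$$

With a small step, the operators need about $1/\alpha$ rounds to alter a perturbation. During that time, whatever reaches $O$ can be cancelled by a signed perturbation spread over many hidden agents.

Gossip averaging of fixed inputs is the case in which all operators are translations. The step then matters only through $\Delta$, so Theorem 2 applies with $\alpha=M^{-2}$. Averaging therefore has mean leakage $O(|O|\log^2M/M)$ on every network satisfying Assumption 1.

## 4 NETWORKS THAT ATTAIN THE BOUNDS

A *subcubic tree* will mean a tree of maximum degree at most three with weight $1/6$ on every edge. Both lower bounds use $p=1$ and time-independent gradient steps on convex quadratic losses. The losses depend on the target $s$, and the bounds are approached as $K\to\infty$.

**Theorem 3 (Fixed step)** *For every $M\ge2$ there are a subcubic tree on $M$ agents and an agent $o$ such that, for all $0<\alpha\le1/2$ and all $s$,*
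$$\rho(s,\{o\})\ge c\,\alpha^2M^{-2/5}.$$

**Theorem 4 (All steps)** *For every $M\ge2$ and $0<\alpha\le1/2$ there are a subcubic tree on $M$ agents and an agent $o$ such that, for all $s$,*
$$\rho(s,\{o\})\ge c\,\Lambda(M,\alpha)/\log^4M.$$

Enlarging $O$ cannot decrease leakage, so these bounds apply to a single curious participant. In both examples, agents away from the route between $s$ and $o$ have curved losses that damp their noise before it reaches the observer. For fixed $\alpha$, the mean leakage on the tree of Theorem 3 exceeds that of averaging by a factor of order at least $M^{3/5}/\log^2M$.

Table 1 combines the four theorems. For fixed $\alpha$, the first entry is exact up to constants.

*Table 1: Largest mean leakage under Assumption 1, for fixed $w\le1/6$ and bounded $|O|$, up to logarithmic factors*

| Step size | Mean leakage |
|---|---|
| $M^{-7/20}\le\alpha\le1/2$ | $M^{-2/5}$ |
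| $M^{-2}\le\alpha\le M^{-7/20}$ | $\alpha^{4/11}M^{-3/11}$ |
| $\alpha\le M^{-2}$ | $M^{-1}$ |

## 5 BOUNDED RESIDUALS AND TRUNCATED NOISE

**Bounded residuals.** The source paper assumes $\|T(x;\xi)-x\|\le B$. If each agent averages its operator over $N$ records, this gives $\Delta=2\alpha B/N$. Our lower bounds persist in this setting as $N\to\infty$.

The examples use the operators $x\mapsto x-c_mx$ with $0\le c_m\le2$, shifted by $\pm\Delta/(2\alpha)$ at $s$. Give the records of agent $m$ the Huber gradient step $x\mapsto x-\mathrm{clip}_B(c_mx)$, and give the one differing record the step $x\mapsto x\pm B$. With $B=N\Delta/(2\alpha)$, the averaged operators converge pointwise to those of the examples. For fixed $K$, the views then converge in total variation by Scheffé's lemma.

**Truncated noise.** The attack in Lemma 5 is a weighted sum of the noises with bounded weights. Take any i.i.d. centered noise of variance $\sigma^2$, and let $K\to\infty$ with $\Delta\sqrt K/\sigma$ fixed. By Lindeberg's theorem, the attack has the same limiting power as for Gaussian noise. Thus no fixed truncated generalized Gaussian law escapes it.

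Conversely, truncating each Gaussian coordinate at $\pm b\sigma$ changes the view by at most $2MKp\,e^{-b^2/2}$ in total variation. The $(\varepsilon,\delta)$ guarantees implied by Section 3 therefore hold with $1+e^\varepsilon$ times this amount added to $\delta$.

## 6 CONCLUSION

For lazy networks with edge weights bounded below and a bounded observed set, we have determined the amplification that Gaussian D-KM guarantees at every constant step $\alpha\le1/2$, up to logarithms. At a fixed step, the worst-network mean leakage is of order $M^{-2/5}$. We have not determined the exact logarithmic factors for small steps or the additional gain from subsampling. Non-lazy mixing matrices are also outside our results.

## REFERENCES

J. Altschuler and K. Talwar. Privacy of noisy stochastic gradient descent: More iterations without more privacy loss. *NeurIPS*, 2022.

Anonymous. A general differentially private learning framework for decentralized data. Manuscript under review, n.d.

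A. Bellet, E. Cyffers, D. Frey, R. Gaudel, D. Lerévérend, and F. Taïani. Unified privacy guarantees for decentralized learning via matrix factorization. *ICLR*, 2026.

E. Cyffers and A. Bellet. Privacy amplification by decentralization. *AISTATS*, 2022.

E. Cyffers, A. Bellet, and D. Basu. From noisy fixed-point iterations to private ADMM for centralized and federated learning. *ICML*, 2023.

E. Cyffers, M. Even, A. Bellet, and L. Massoulié. Muffliato: Peer-to-peer privacy amplification for decentralized optimization and averaging. *NeurIPS*, 2022.

J. Dong, A. Roth, and W. J. Su. Gaussian differential privacy. *J. R. Stat. Soc. B*, 84, 2022.

V. Feldman, I. Mironov, K. Talwar, and A. Thakurta. Privacy amplification by iteration. *FOCS*, 2018.

A. Koskela and T. Kulkarni. Differential privacy of decentralized learning: Centralized rate conditions and nearly tight guarantees. arXiv:2505.19969, 2025.

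B. Le Bars, A. Bellet, M. Tommasi, K. Scaman, and G. Neglia. Improved stability and generalization guarantees of the decentralized SGD algorithm. *ICML*, 2024.

J. Nash. Continuity of solutions of parabolic and elliptic equations. *Amer. J. Math.*, 80, 1958.

A. Smith and A. Thakurta. Fully adaptive composition for Gaussian differential privacy. arXiv:2210.17520, 2022.

## A APPENDIX

We first prove five lemmas and then the four theorems.

### A.1 PRELIMINARIES

Write $H=\mathcal V\setminus O$, $L=I-\mathbf W$ and $A=\mathbf W-\alpha I$. The matrix $A$ has nonnegative entries and spectrum in $[-\alpha,1-\alpha]$. Subscripts denote blocks, with $A_H=A_{HH}$. Let
$$\mathcal E(f)=\langle f,Lf\rangle=\sum_{\{m,l\}}w_{ml}(f(m)-f(l))^2.$$
A function $h$ is *subharmonic* at $v$ if $Lh(v)\le0$. The random walk of $\mathbf W$ is $(Y_k)$. Vector inequalities are entrywise. The norm of a sequence or array is the Euclidean norm of all its entries.

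The first lemma is the standard argument of Nash (1958), adapted to graphs.

**Lemma 1** *For $t\ge1$, $\|\mathbf W^te_s\|^2\le\max\{2/M,\ 2/\sqrt{wt}\}$.*

*Proof.* Put $f=\mathbf W^ke_s$ and $a_k=\|f\|^2$, and suppose $a_k>2/M$. Then $\max f\ge a_k$, while fewer than $2/a_k<M$ vertices have $f>a_k/2$. So $f$ drops by at least $a_k/2$ along a path of at most $2/a_k$ edges, and $\mathcal E(f)\ge wa_k^3/8$. Since $\mathbf W\succeq0$, we have $a_k-a_{k+1}\ge\mathcal E(f)$. Hence $a_{k+1}^{-2}\ge a_k^{-2}+w/4$, and we sum over $k<t$. ∎

The next lemma is a form of fully adaptive Gaussian composition (Smith & Thakurta, 2022).

**Lemma 2** *Let $Z^k$, $k<K$, be independent standard Gaussian vectors. Let $U^k$ be a function of $Z^0,\dots,Z^{k-1}$, with $\sum_k\|U^k\|^2\le\mu^2$ surely. Then $(Z^k)$ and $(Z^k+U^k)$ are at least as hard to distinguish as $N(0,1)$ and $N(\mu,1)$.*

*Proof.* The shift is a triangular bijection, so $U^k$ is also a function of the earlier shifted values. Append a round that makes the sum exactly $\mu^2$. The log-likelihood ratio at $z$ is $\Sigma-\mu^2/2$, where $\Sigma=\sum_k\langle U^k,z^k\rangle$. Under the unshifted law, $\mathbb E\exp(\lambda\Sigma-\lambda^2\mu^2/2)=1$ for all $\lambda$. Thus $\Sigma\sim N(0,\mu^2)$, exactly as for the Gaussian pair. ∎

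For a sequence $y^k\in\mathbb R^{\mathcal V}$, define its *flux* to the observer by
$$(\mathcal Fy)^k=y^k_O+A_{OH}D^k,\qquad D^{k+1}=A_HD^k+y^k_H,\quad D^0=0.$$
For $p>1$, this is applied to each coordinate. Also define
$$\psi(v)=\max\{|h(v)|:\ h\in\mathbb C^{\mathcal V},\ \|h\|=1,\ Ah=zh\text{ on }H\text{ for some }|z|=1\}.$$
The quantity $\psi(v)^2$ is an analogue of the maximum of the Toeplitz symbol of Koskela & Kulkarni (2025). We need a *causal* way to attain it, in which the output at time $k$ uses only inputs up to time $k$.

**Lemma 3** *(a) $L\psi\le-\alpha\psi$ on $H$, and $\|\psi\|^2\le C|O|\log(2/\alpha)$.*

*(b) There is a causal linear map $a\mapsto U$ with $\mathcal FU=a$ that has the following property. If $a=\mathcal F(y+y')$ for finitely supported sequences $y,y'$, then*
$$\|U\|\le12\Big(\sum_v\psi(v)\|y(v)\|+\|y'\|\Big).$$

*Proof.* Let $z=e^{i\omega}$ and $x=|z-1|^2$. For $-1/2\le\lambda\le1$,
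$$|z-\lambda|^2=(1-\lambda)^2+\lambda x,\qquad 1-\lambda\le3|z-\lambda|,\qquad |z-1|\le4|z-\lambda|.\tag{1}$$
The second relation follows from $|z-\lambda|\ge1-|\lambda|$, and the third from the triangle inequality.

The Fourier multiplier of $\mathcal F$ is $\mathcal F(z)=[I,\ A_{OH}(z-A_H)^{-1}]$. Let $P(\omega)$ be the orthogonal projection onto the range of $\mathcal F(z)^*$, which is $\{h:Ah=\bar zh\text{ on }H\}$. It has rank $|O|$, and $\psi(v)^2=\max_\omega P_{vv}(\omega)$.

(a) Every $h$ in the definition of $\psi$ satisfies $|h|\le A|h|\le A\psi$ on $H$. This gives the first claim.

Next, $\partial_\omega\mathcal F^*=G\mathcal F^*$, where $G$ is zero on $O$ and equals $i\bar z(\bar z-A_H)^{-1}$ on $H$. Therefore
$$P'=(I-P)GP+PG^*(I-P).$$
By (1), its trace norm is at most $2|O|\|G\|\le14|O|/(\alpha+|z-1|)$. Sum the inequality $\psi(v)^2\le P_{vv}(0)+\int|P'_{vv}|\,d\omega$ over $v$.

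(b) Let $S$ be the positive square root of
$$(I-A_H)^2+A_{HO}A_{OH}=\big((I-A)^2\big)_H.$$
Then $0\prec S\preceq\frac32I$. Put $D_*^k=S^{-2}A_{HO}a^k$ and $D^0=0$, and define
$$D^{k+1}=D^k+\tfrac12S(D_*^k-D^k),\qquad U_H^k=D^{k+1}-A_HD^k,\qquad U_O^k=a^k-A_{OH}D^k.$$
This map is causal, and $\mathcal FU=a$.

Fix a frequency and let hats denote Fourier transforms. Then $\|\hat U\|^2=Q(\hat D)$, where
$$Q(D)=\|(z-A_H)D\|^2+\|\hat a-A_{OH}D\|^2.$$
The minimum of $Q$ is the least squared norm of a preimage of $\hat a$ under $\mathcal F(z)$, which is $\|P(\hat y+\hat y')\|^2$. By (1), $Q\le Q^+\le25Q$ for
$$Q^+(D)=x\|D\|^2+\|(I-A_H)D\|^2+\|\hat a-A_{OH}D\|^2=c_0+x\|D\|^2+\|S(D-\hat D_*)\|^2.$$
Here $c_0\ge0$ does not depend on $D$.

Consider an eigendirection of $S$ with eigenvalue $\varsigma$. The minimum of the last two terms is $x\varsigma^2/(x+\varsigma^2)$ times $|\hat D_*|^2$. Our filter gives the factor
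$$\frac{\frac54x\varsigma^2}{|z-1+\varsigma/2|^2}\le\frac{5x\varsigma^2}{x+\varsigma^2},$$
using the identity in (1) with $\lambda=1-\varsigma/2\ge1/4$. Hence $\|\hat U\|^2\le125\|P(\hat y+\hat y')\|^2$. Parseval's identity, the triangle inequality and $\|Pe_v\|\le\psi(v)$ finish the proof. ∎

The following coupling pays for a difference between two runs by shifting the noise, as in Feldman et al. (2018). The use of nonnegative entries of $A$ to compare runs agent by agent appears in Le Bars et al. (2024).

**Lemma 4** *Let $d,\nu\ge0$ vanish on $O$ and satisfy $d+\nu\ge\mathbf Wd+e_s$ on $H$. Then*

*(i) $\sqrt{\rho(s,O)}\le\|\nu\|+\|(\mathbf Wd+e_s)_O\|$;*

*(ii) $\sqrt{\rho(s,O)}\le25\big(\|\nu\|+\psi(s)+\alpha\langle\psi,d\rangle\big)$.*

*Proof.* Rescale so that $\Delta\sqrt K=1$. Run $\mathbf X$ with the operators $T$ and noise $\sigma Z$. Run $\mathbf X'$ with $T'$ and noise $\sigma Z+U$. We construct predictable shifts $U$ that make the runs agree on $O$. The two views are then the same function of $Z+U/\sigma$ and of $Z$, respectively. By Lemma 2, a sure bound on $\|U\|$ is a bound on $\sqrt\rho$.

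We maintain a decomposition $\mathbf X-\mathbf X'=D_1+D_2$, with both parts zero on $O$ and at time zero. With operators acting row by row, set
$$E_1^k=T_k(\mathbf X'^k+D_1^k)-T_k(\mathbf X'^k),\qquad E_2^k=T_k(\mathbf X^k)-T_k(\mathbf X'^k+D_1^k),$$
and $g^k=\alpha(T_{s,k}-T'_{s,k})(\mathbf X'^k(s))$. Each row of $E_j^k$ has norm at most that of the corresponding row of $D_j^k$, and $\|g\|\le1$. With $G^k=AD_1^k+\alpha E_1^k+e_sg^k$,
$$\mathbf X^{k+1}-\mathbf X'^{k+1}=G^k+AD_2^k+\alpha E_2^k-U^k.\tag{2}$$

On $H$, put $\pi=\nu/(d+\nu)$, with $0/0=1$, and define
$$U_0^k=\pi G^k,\qquad D_1^{k+1}=(1-\pi)G^k.$$
Both are zero on $O$. Let $a^k=G^k_O$.

Let $\gamma(v)$ and $\delta(v)$ be the norms of $G(v)$ and $D_1(v)$ over the times $k<K$. Minkowski's inequality gives $\gamma\le\mathbf W\delta+e_s$, and $\delta\le(1-\pi)\gamma$ on $H$. Also $d\ge(1-\pi)(\mathbf Wd+e_s)$ on $H$. Since $\mathbf W_H$ has spectral radius below one, it follows that $\delta\le d$. Consequently,
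$$\|U_0\|\le\|\nu\|,\qquad\|a\|\le\|(\mathbf Wd+e_s)_O\|.$$

For (i), take $D_2=0$ and $U=U_0+a$.

For (ii), obtain $U_1$ from $a$ by Lemma 3(b), and set
$$U=U_0+U_1+\alpha E_2,\qquad D_2^{k+1}=(AD_2^k-U_1^k)_H.$$
On $H$, the right side of (2) equals $D_1^{k+1}+D_2^{k+1}$. On $O$, it equals $a^k-(\mathcal FU_1)^k=0$.

For $k<K$ we have $a=\mathcal F(\alpha E_1+e_sg-U_0)$. Extend this input by zero afterwards, which by causality does not change $U_1$ before time $K$. Lemma 3(b) gives
$$\|U_1\|\le12\big(\alpha\langle\psi,d\rangle+\psi(s)+\|\nu\|\big).$$
Finally, $\|A_H\|\le1-\alpha$ gives $\alpha\|E_2\|\le\alpha\|D_2\|\le\|U_1\|$. ∎

Taking $d=0$ and $\nu=e_s\mathbf 1_H$ in (i) shows that $\rho\le1$.

**Lemma 5** *Let $h\ge0$ be nonzero and subharmonic on $H$. Then*
$$\sqrt{\rho(s,O)}\ge\frac{h(s)}{\|h\|+\|(Lh)_H\|/(2\alpha)}.$$
*The bound is approached as $K\to\infty$ by gradient steps on scalar convex quadratics.*

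*Proof.* Let $f=(L_H+2\alpha I)^{-1}(-Lh)_H\ge0$, extended by zero, and put $\tilde h=h+f$. Then $L\tilde h=-2\alpha f$ on $H$, and $\|f\|\le\|(Lh)_H\|/(2\alpha)$.

Define $V=2\alpha f/\tilde h\in[0,2\alpha]$ on $H$, with $0/0=0$, and $V=\alpha$ on $O$. Take $T_m(x)=(1-V_m/\alpha)x$, and add $\pm\Delta/(2\alpha)$ at $s$. These are nonexpansive gradient steps on convex quadratics. With $\Gamma=\mathbf W-\mathrm{diag}(V)$, the iteration is
$$\mathbf X^{k+1}=\Gamma\mathbf X^k\pm\tfrac\Delta2e_s+\sigma Z^k.$$
Entrywise $|\Gamma|\le\mathbf W$, strictly on the diagonal at $O$. By connectedness, $\Gamma$ has spectral radius below one.

The vector $b=(I-\Gamma)\tilde h$ vanishes on $H$. So the observer can compute
$$\sum_{k=1}^K\langle b,\mathbf X^k\rangle=\sum_{j=0}^{K-1}\big\langle(I-\Gamma^{K-j})\tilde h,\ \pm\tfrac\Delta2e_s+\sigma Z^j\big\rangle.$$
This statistic is Gaussian. As $K\to\infty$, its two means differ by $\Delta(K\tilde h(s)+O(1))$, and its variance is $\sigma^2(K\|\tilde h\|^2+O(1))$. Hence $\sqrt\rho\ge\tilde h(s)/\|\tilde h\|$. ∎

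The choice $h\equiv1$ gives $\rho\ge1/M$. For $s\in O$, the case $O=\{s\}$ needs no smoothing if we use $\tilde h=e_s$ against an observer of all agents; for general $O\ni s$ we obtain $\rho=1$ more directly, by letting the two operators at $s$ differ in the last round only and taking $K=1$.

### A.2 PROOF OF MAIN RESULTS

In the first two proofs, $\theta=R^{-1/2}$ and $t=\lceil R^2/w\rceil$. Since $R\le M$, Lemma 1 gives $\|\mathbf W^te_s\|\le\sqrt2\,\theta$.

#### A.2.1 PROOF OF THEOREM 1

For $s\in H$, apply Lemma 4(i) with $d=\sum_{k<t}\mathbf W_H^ke_s$ and $\nu=\mathbf W_H^te_s$. The entries of $(\mathbf Wd)_O$ sum to $q_s$, the probability that the walk from $s$ meets $O$ by time $t$. Thus
$$\sqrt{\rho(s,O)}\le\sqrt2\,\theta+q_s.$$
This also holds for $s\in O$, where $q_s=1$.

Since $\mathbf W$ is doubly stochastic, $\sum_sq_s\le(t+1)|O|$. So at most $(t+1)|O|/\theta\le C|O|R^{5/2}$ agents have $q_s>\theta$. Integrating this tail bound gives
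$$\bar\rho(O)\le\frac CM+C\int_0^1\min\Big\{1,\frac{|O|}{Mx^{5/2}}\Big\}dx\le C(|O|/M)^{2/5}.\qquad∎$$

#### A.2.2 PROOF OF THEOREM 2

A step of size $\alpha$ with $T$ is a step of size $\alpha'\ge\alpha$ with the nonexpansive operator $I+(\alpha/\alpha')(T-I)$, and $\Delta$ is unchanged. We may therefore assume $\alpha\ge M^{-2}$. Lemma 3 then gives $\Psi:=\|\psi\|^2\le C|O|\log M$.

Put $r=\min\{R,(\alpha^2R)^{-1/3}\}$. If $r<36/w$, then $R^{5/2}\le C(R+\alpha^{4/3}R^{11/3})$, and Theorem 1 gives the required count. Assume from now on that $r\ge36/w$.

**Step 1: Duality.** Call $u$ *feasible* if
$$u\ge0,\qquad u_O=0,\qquad\|u\|\le1,\qquad Lu\le\alpha\psi\text{ on }H.$$
Minimize $\|\nu\|+\alpha\langle\psi,d\rangle$ over the pairs allowed in Lemma 4. This convex program is strictly feasible. Its Lagrange dual is the maximization of $u(s)$ over feasible $u$. Hence
$$\sqrt{\rho(s,O)}\le25\Big(\psi(s)+\max_{u\text{ feasible}}u(s)\Big).\tag{3}$$

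We will use the following fact twice. If $\Phi\ge0$ and $(L+t^{-1}I)\Phi\ge0$, then $(1+1/t)^{-k}\Phi(Y_k)$ is a supermartingale. So every stopping time $\tau\le t$ satisfies
$$\mathbb E_s\Phi(Y_\tau)\le e\,\Phi(s).\tag{4}$$

**Step 2: Large values of $\psi$.** Let $\eta=\theta/(\alpha Rr)$, and define
$$\Phi_1=\alpha(L+t^{-1}I)^{-1}\big(\psi\mathbf 1_{\{\psi>\eta\}}\big).$$
This function satisfies (4), and $\sum_v\Phi_1(v)\le\alpha t\Psi/\eta$. Therefore
$$|\{\Phi_1>\theta\}|\le C\Psi\alpha^2R^4r.\tag{5}$$

**Step 3: Slow vertices.** Write $\mathcal E_t(f)=\mathcal E(f)+\|f\|^2/t$. Call $v$ *slow* if there is a witness $\varphi:\mathcal V\to[0,1]$ with
$$\varphi(v)=1,\qquad\varphi_O=0,\qquad\mathcal E_t(\varphi)\le3/r.$$
This notion does not depend on $s$ or $u$. We claim that every feasible $u$ satisfies
$$u\le\Phi_1+2\theta\quad\text{at all vertices that are not slow.}\tag{6}$$

Let $f=(u-\Phi_1-\theta)_+$. Its support lies in $H$ and has at most $R$ vertices, since $\|u\|\le1$. On that support,
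$$Lf\le L(u-\Phi_1)\le\alpha\eta+\Phi_1/t\le\alpha\eta+u/t.$$
The right side sums over the support to at most $\alpha\eta R+\sqrt R/t\le2\theta/r$.

Take $\varphi=\min\{f/\theta,1\}$. Truncation is monotone and 1-Lipschitz, so
$$\mathcal E(\varphi)\le\langle\varphi,Lf\rangle/\theta\le2/r.$$
Also $\|\varphi\|^2/t\le R/t\le1/r$. Thus every vertex with $f\ge\theta$ is slow, which proves (6).

**Step 4: A majorant near slow vertices.** Let $\mathcal S$ consist of the slow vertices and their neighbours, and put $b=\lfloor wr/36\rfloor$. By Cauchy–Schwarz, a witness changes by at most $\sqrt{3j/(wr)}$ over a distance $j$. Since $2b+1\le wr/12$, each $v\in\mathcal S$ has a witness $\varphi_v$, belonging to $v$ or to a neighbour, that is at least $1/2$ within distance $2b$ of $v$. In particular, this ball misses $O$.

Scan $\mathcal S$ in decreasing order of $\psi$. Select a vertex whenever it is more than $2b$ away from all vertices selected earlier. For the selected vertices $v_i$, put
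$$\zeta=\max_i2\psi(v_i)\varphi_{v_i},$$
with $\zeta=0$ if $\mathcal S$ is empty. Then $\zeta\ge\psi$ on $\mathcal S$, and
$$\mathcal E_t(\zeta)\le\sum_i4\psi(v_i)^2\mathcal E_t(\varphi_{v_i})\le\frac{12}r\sum_i\psi(v_i)^2.$$

By Lemma 3(a), every vertex of $H$ with $\psi>0$ has a neighbour with strictly larger $\psi$. If $\psi(v_i)>0$, the ball of radius $b$ around $v_i$ thus contains $b+1$ vertices with $\psi\ge\psi(v_i)$. These balls are disjoint, so $\sum_i\psi(v_i)^2\le\Psi/(b+1)$. It follows that $\mathcal E_t(\zeta)\le C\Psi/r^2$.

Let $\Phi_2$ minimize $\mathcal E_t$ among functions that are at least $\zeta$. First-order optimality gives $(L+t^{-1}I)\Phi_2\ge0$, so (4) applies. Moreover $\|\Phi_2\|^2\le t\,\mathcal E_t(\zeta)$, whence
$$|\{\Phi_2>\theta\}|\le C\Psi R^3/r^2.\tag{7}$$

**Step 5: Optional stopping.** Let $u$ be feasible and let $s$ be slow. Stop the walk at the time $\tau$ when it first reaches a vertex that is not slow, or at time $t$ if that comes first. Slow vertices lie in $H$, where $u+\psi$ is subharmonic by Lemma 3(a). Thus
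$$u(s)\le\mathbb E_s(u+\psi)(Y_\tau).$$
We have $Y_\tau\in\mathcal S$, so $\psi(Y_\tau)\le\Phi_2(Y_\tau)$. If $Y_\tau$ is not slow, then (6) applies. Otherwise $\tau=t$, and $\mathbb E_su(Y_t)\le\|\mathbf W^te_s\|\le\sqrt2\,\theta$. Using (4),
$$u(s)\le4\theta+e\,\Phi_1(s)+e\,\Phi_2(s).$$
By (6), this also holds when $s$ is not slow.

At most $\Psi R$ agents have $\psi(s)>\theta$. Combining (3), (5) and (7), we get $\rho(s,O)\le C/R$ outside a set of size
$$C\Psi\big(R+\alpha^2R^4r+R^3/r^2\big)\le C\Psi\big(R+\alpha^{4/3}R^{11/3}\big).$$
This is the claimed count. Integrating it as in A.2.1, over $1/M\le x\le1$, gives
$$\bar\rho(O)\le C\,\frac{|O|\log^2M}{M}+C\Big(\frac{|O|\alpha^{4/3}\log M}M\Big)^{3/11}.\qquad∎$$

#### A.2.3 PROOF OF THEOREM 3

For bounded $M$, the bound $\rho\ge1/M$ suffices. We therefore take $M$ large.

**The tree.** Put $\ell_j=\lceil2^{(5j-n)/6}\rceil$ for $0\le j\le n$. One path of level $0$ leaves the root $o$. A path of level $j$ has $\ell_j$ edges, and for $j<n$ two paths of level $j+1$ start at its lower end.

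The tree has $\Theta(2^{5n/3})$ vertices. Take the largest $n$ for which it has at most $M$. Reach exactly $M$ by hanging a path of $O(\ell_n)$ extra vertices from each leaf. Functions will be extended constantly along these paths.

Let $g(v)$ be the sum of $2^{-\text{level}}$ over the edges from $v$ down to an original leaf. Then $Lg=0$ away from the root and these leaves. The value $g_j$ at the top of level $j$ satisfies
$$2^{-(n+j)/6}\le g_j\le C\big(2^{-(n+j)/6}+2^{-j}\big).\tag{8}$$
In particular, $g_n=\Theta(2^{-n/3})$.

**The test function.** Choose a root-to-leaf route through $s$, called the spine. The function
$$\chi(y)=y-\tfrac12g_n^{1/4}y^{3/4}$$
is convex, and it is increasing for $y\ge g_n$. Its tangent at $g_j$ is
$$\chi_j(y)=\chi'(g_j)\,y-\tfrac18g_n^{1/4}g_j^{3/4},\qquad0<\chi'(g_j)<1.$$
Set $h=\chi(\max\{g,g_n\})$ on the spine. On the side branch that starts at the top of level $j$, set $h=(\chi_j(g))_+$.

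The function $h$ is subharmonic away from $o$. This is clear where $h=0$, which includes the leaves of side branches. It is also clear below the top of the last spine path, where $h$ is constant. At every other vertex, a tangent of $\chi$ composed with $g$ equals $h$ there and is at most $h$ at the neighbours. Finally, $h(s)\ge g_n/2$.

**Its norm.** The last spine path contributes $O(\ell_ng_n^2)=O(1)$ to $\|h\|^2$. Elsewhere $h\le g$. By (8), a level $i\le n/5$ contributes $O(2^{-i})$.

At a level $i>n/5$, each path contributes at most $\ell_ig_i^2=O(2^{-(n-i)/2})$. Side branch $j$ is nonzero at this level only if $g_i>\frac18g_n^{1/4}g_j^{3/4}$. By (8), this forces
$$i-j\le(n-i)/3+C.$$
So only $O(2^{(n-i)/3})$ paths of level $i$ contribute, for a total of $O(2^{-(n-i)/6})$.

Summing over levels gives $\|h\|\le C$. Since $\|L\|\le1$, Lemma 5 yields
$$\rho(s,\{o\})\ge c\,\alpha^2g_n^2\ge c\,\alpha^2M^{-2/5}.\qquad∎$$

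#### A.2.4 PROOF OF THEOREM 4

The bound $\rho\ge1/M$ covers bounded $M$ and all $\alpha\le M^{-2}$. In the remaining case, put $R_*=1/\Lambda(M,\alpha)$ and $r_*=(R_*^3/M)^{1/2}$. Then
$$R_*^{1/4}\le r_*\le R_*,\qquad\alpha^2r_*^3R_*\ge1.$$
Let $R=2^q$ and $r$ be the largest powers of two not exceeding $R_*/64$ and $r_*/64$. For large $M$,
$$\max\{4,2q\}\le r\le R,\qquad r^4\ge cR,\qquad\alpha^2r^3R\ge c,\qquad cM\le R^3/r^2\le M/16.\tag{9}$$

**The tree.** Set $b_0=\log_2(R/r)$ and $b_i=\lfloor b_{i-1}/2\rfloor$. Let $n\le1+\log_2q$ be the first index with $b_n=0$. Define
$$\ell_i=R2^{-b_i},\qquad J_0=R/r,\qquad J_i=\ell_i/\ell_{i-1}\quad(1\le i\le n).$$
Then $\ell_i\ge r$ and $J_i\ell_i\le2R$.

A *block* is a complete binary tree with $R$ leaves. There is one block of generation $0$, with root $o$. A block of generation $i\le n$ has $J_i$ outlets, namely one chosen leaf below each of its vertices at depth $\log_2J_i$. A path of $\ell_i$ edges joins each outlet to the root of a new block of generation $i+1$.

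There are $(R/r)^2$ blocks in generation $n+1$, and at most $8R^3/r^2\le M$ vertices in all. By (9), we can reach exactly $M$ by hanging paths of bounded length from the leaves of the last generation. These paths count as parts of their blocks, and functions are extended constantly along them.

**The test function.** Choose a spine through $s$, consisting of one block from each generation and the connecting paths. We specify $h$ by its *currents*, meaning its drops from parent to child. Away from $o$, the value $-6Lh$ is the incoming current minus the outgoing current.

In spine block $i\le n$, send the same current $f_i$ from the root to each outlet. The total is $F_i=J_if_i$, and edges that lead to no outlet carry nothing. All outlets then have a common value $v_i$. The drop from the root to an outlet is $\beta_iF_i$, where $0\le\beta_i\le q$ depends only on the block. In the last spine block, put $F_{n+1}=0$, $\beta_{n+1}=0$ and $h=v_{n+1}$. Normalize $v_0=1$.

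Along a path that leaves the spine, keep the current $f_i$. Split it evenly at every branching of the next block. We want $h$ to reach zero at the leaves of that block and to remain zero beyond them. This holds with
$$f_i=\frac{v_i}{\ell_i+1-1/R}\in\Big[\frac{4v_i}{5\ell_i},\ \frac{v_i}{\ell_i}\Big].$$

Along the spine path, let the current vary linearly from $f_i$ on the first edge to $F_{i+1}$ on the last. Consistency of the values requires
$$v_{i+1}+\big(\tfrac12\ell_i+\beta_{i+1}\big)F_{i+1}=v_i-\tfrac12\ell_if_i.$$
Here $F_{i+1}$ is a fixed multiple of $v_{i+1}$, with coefficient in $[0,1/\ell_i]$. Also $\beta_{i+1}\le\ell_i/2$. The equation therefore has a unique solution, and
$$v_i/4\le v_{i+1}\le3v_i/5,\qquad F_{i+1}\le f_i.$$
Currents are thus conserved or decrease at every vertex other than $o$. So $h$ is nonnegative and subharmonic away from $o$. On the spine, $h\ge4^{-(n+1)}\ge1/(16q^2)$.

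**Its norms.** At depth $j$ in the root block, $h\le2+(R/r^2)2^{-j}$. By (9), this block contributes $O(R+R^2/r^4)=O(R)$ to $\|h\|^2$.

The paths leaving spine block $i$, together with spine block $i+1$, have $O(R)$ vertices with values at most $v_i$. Each side block reached by these paths contributes at most $2f_i^2$, and there are fewer than $J_i\le R$ of them. Since the $v_i$ decrease geometrically, $\|h\|^2\le CR$.

Away from $o$, current is lost in only two kinds of places. The side blocks lose $f_i/R$ at each of their $R$ leaves. The spine path loses at most $f_i/(\ell_i-1)$ at each interior vertex. Therefore
$$\|(Lh)_H\|^2\le\sum_i\Big(\frac{J_if_i^2}R+\frac{f_i^2}{\ell_i-1}\Big)\le C\sum_i\frac{v_i^2}{\ell_i^3}\le\frac C{r^3}.$$

By Lemma 5 and (9),
$$\rho(s,\{o\})\ge\frac{c\,q^{-4}}{R+\alpha^{-2}r^{-3}}\ge\frac c{q^4R}\ge\frac{c\,\Lambda(M,\alpha)}{\log^4M}.\qquad∎$$
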